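# Sum SDoF of the K-Receiver Wiretap Channel With Alternating CSIT: A Closed-Form Bound, Exact Cases, and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure transmission from an $M$-antenna transmitter to $K$ single-antenna receivers under i.i.d. Rayleigh fast fading, with a single-antenna eavesdropper whose channel is never reported. In each slot, at most $m<K$ receivers supply perfect channel state information to the transmitter (CSIT) and the others supply it with delay. These roles may alternate. Let $n=K-m$. For every alternation pattern and every code, linear or not, we show that the sum secure degrees of freedom (SDoF) is at most $m+\frac{n}{n+1}\Delta$, and that the sum DoF without secrecy is at most $m+\Delta$. For $m\ge1$, $\Delta=m/\big(\binom nr-1\big)$, where $r$ solves $r(n-r)=m$.

When $M\ge K+1$, both bounds are attained if $m=0$ or $r$ is an integer. They are within $0.19$ of the optimum if $m<K/2$, with a gap that vanishes as $K$ grows, and within one in all other cases. Under the same antenna condition we solve the case $m=K-1$ exactly and establish a threshold. For $m=\lfloor\alpha K\rfloor$, the gain over zero-forcing grows as an explicit constant times $K^{(1-2\alpha)/(1-\alpha)}$ if $0<\alpha<1/2$, and tends to zero if $\alpha>1/2$.

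## I. Introduction

The number of streams that a multi-antenna transmitter can deliver depends on how quickly it learns the channel. With perfect CSIT and enough antennas, the $K$-user multi-input single-output (MISO) broadcast channel has $K$ degrees of freedom (DoF). With delayed CSIT it has $K/\mathsf H_K$, where $\mathsf H_K$ is the $K$-th harmonic number [2]. Tandon *et al.* [3] solved the two-user problem in which the form of CSIT alternates symmetrically over time. In particular, two users who take turns reporting instantaneously obtain $5/3$ DoF. For more users, outer bounds and schemes for particular patterns appear in [4]–[7].

Delayed CSIT also provides secrecy, because artificial noise heard by one receiver can later serve as its key [8], [9]. Lashgari and Avestimehr [10] found the SDoF of a single receiver with delayed CSIT when the eavesdropper reports nothing. Confidential messages under alternating CSIT are treated for two users in [11], and for a particular $K$-user pattern in [12]. Awan, Zaidi and Sezgin [1] introduced the two-receiver wiretap channel with alternating CSIT. When the two receivers take turns and the eavesdropper's CSIT is delayed, they place the sum SDoF between $30/29$ and $17/10$. They point to $K$-user models as the larger goal.

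Here we consider $K$ receivers and a feedback link that carries at most $m$ instantaneous reports per slot. Zero-forcing with artificial noise gives $m$ SDoF. We ask how much more can be gained from the other $n=K-m$ receivers by coding across states. The eavesdropper is not required to report its channel.

Our contributions are as follows. Statements about achievability assume $M\ge K+1$.

- We prove closed-form outer bounds on the sum SDoF and the sum DoF, valid for all $K$, all $m<K$, all patterns and all codes.
- We attain both bounds when $m=0$, and when $(K,m)=(rs+r+s,\,rs)$ for positive integers $r,s$. A separate converse settles $m=K-1$.
- We approach both bounds to within $O(1/\log K)$ uniformly over $m<K/2$, and to within one for all $m$.
- We deduce a threshold at $m/K=1/2$. For a fixed positive fraction below it, the gain over zero-forcing is unbounded, and we find its leading term. For a fixed fraction above it, the gain vanishes.

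The closest $K$-user result is that of Chen, Yang and Elia [4]; see also [5]. Without secrecy, with $M\ge K$ and with $m$ instantaneous reports per slot *on average*, the optimal sum DoF is $m+n/\mathsf H_K$. Their scheme uses slots in which all $K$ users report at once. Our results show that a per-slot limit changes the order of the gain. Dependence of the DoF on the joint CSIT pattern was shown in [5] for patterns of perfect and absent CSIT.

Our converse combines the symmetry argument of [8], [1] with an inequality of the type proved by Davoodi and Jafar [13]; see also [10]. The new step is to average a monotone set function over a random subset of receivers. This reduces the problem, for every $K$, to two differential inequalities in one variable.

Section II gives the model. Sections III and IV state the results, Section V describes the coding schemes, and Section VI concludes. The converse proofs and the gap analysis are in the appendices.

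*Notations:* Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\mathsf H_k=\sum_{j=1}^k1/j$. For $\mathcal A\subseteq[K]$, $W_{\mathcal A}$ collects the messages of $\mathcal A$, and $y_{\mathcal A}^t$ collects its outputs up to time $t$. We write $\mathcal A\cup i$ and $\mathcal A\setminus i$ for adding and removing one element.

## II. System Model and Definitions

In slot $t=1,\dots,N$, receiver $i\in[K]$ and the eavesdropper observe
$$y_{i,t}=\mathbf h_{i,t}\mathbf x_t+\nu_{i,t},\qquad z_t=\mathbf g_t\mathbf x_t+\nu_{0,t}.$$
The input $\mathbf x_t\in\mathbb C^M$ satisfies $\sum_t\mathbb E\|\mathbf x_t\|^2\le NP$. All fading coefficients and noises are independent $\mathcal{CN}(0,1)$ variables. Let $\mathbf S^t$ denote the legitimate channels up to time $t$, and put $\mathbf S=\mathbf S^N$ and $\mathbf G=(\mathbf g_1,\dots,\mathbf g_N)$.

Fix $0\le m<K$ and $n=K-m$. A *pattern* is a sequence of sets $\mathcal P_t\subset[K]$ with $|\mathcal P_t|\le m$. Receivers in $\mathcal P_t$ supply perfect CSIT in slot $t$, and those in $\mathcal D_t=[K]\setminus\mathcal P_t$ supply delayed CSIT. Extra CSIT can be ignored, so we take $|\mathcal P_t|=m$ throughout.

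**Definition 1.** A code has independent uniform messages $W_1,\dots,W_K$ of rates $R_1,\dots,R_K$, a pattern, and a stochastic encoder. The input $\mathbf x_t$ is a function of the messages, private randomness, $\mathbf S^{t-1}$ and $(\mathbf h_{i,t})_{i\in\mathcal P_t}$. Receiver $i$ decodes $W_i$ from $(y_i^N,\mathbf S)$.

**Definition 2.** A rate tuple is achievable if some sequence of codes has vanishing error probabilities. It is securely achievable if, in addition,
$$\tfrac1N I(W_{[K]};z^N,\mathbf S,\mathbf G)\to0. \tag{1}$$

**Definition 3.** The sum SDoF $d_s(K,m)$ is the upper limit, as $P\to\infty$, of the supremum of securely achievable sum rates divided by $\log P$. The sum DoF $d(K,m)$ is defined in the same way without (1).

Our outer bounds therefore cover every pattern, including fixed ones. Our inner bounds use each of the $\binom Km$ states equally often.

## III. SDoF of the K-Receiver Wiretap Channel With Alternating CSIT

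Define
$$B_k=\prod_{j=1}^k\Big(1+\frac{m}{j(j+n)}\Big),\qquad B=\lim_{k\to\infty}B_k,\qquad \frac1\Delta=\sum_{k\ge0}\frac{B_k}{(k+1)(k+n+1)}. \tag{2}$$
The $k$-th summand multiplied by $m$ equals $B_{k+1}-B_k$. Hence $B=1+m/\Delta$, that is,
$$B\Delta=m+\Delta. \tag{3}$$

For $m=0$, (2) gives $\Delta=K/\mathsf H_K$. For $m\ge1$, let $r,s$ be the two numbers, possibly complex, with $r+s=n$ and $rs=m$. Then $j(j+n)+m=(j+r)(j+s)$, and Euler's product for the Gamma function gives
$$B=\frac{\Gamma(n+1)}{\Gamma(r+1)\Gamma(s+1)}=\binom nr,\qquad \Delta=\frac{m}{\binom nr-1}. \tag{4}$$

### A. Outer Bound

**Theorem 1.** For all $M$ and all $0\le m<K$,
$$d(K,m)\le m+\Delta,\qquad d_s(K,m)\le m+\frac{n}{n+1}\,\Delta. \tag{5}$$

*Proof:* See Appendix A. ∎

### B. Inner Bounds

**Theorem 2.** Let $M\ge K+1$. Both bounds in (5) hold with equality in the following cases.

(a) $m=rs$ and $K=rs+r+s$, for integers $r,s\ge1$. Then
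$$d=rs+\frac{rs}{\binom{r+s}{r}-1},\qquad d_s=rs+\frac{r+s}{r+s+1}\cdot\frac{rs}{\binom{r+s}{r}-1}.$$

(b) $m=0$. Then $d=K/\mathsf H_K$, as in [2], and $d_s=K^2/\big((K+1)\mathsf H_K\big)$.

*Proof:* Sections V-B and V-C give linear schemes whose rates approach $m+\Delta$ in cases (a) and (b), respectively. Lemma 1 in Section V-A turns them into secure schemes. ∎

For example, $r=1$ gives $K=2m+1$, $d=m+1$ and $d_s=m+1-\frac1{m+2}$.

**Theorem 3.** Let $M\ge K+1$ and $\gamma=m/n$.

(a) If $1\le m<K/2$, each bound in (5) exceeds the true value by at most
$$\gamma\,e^{-2\gamma\mathsf H_{n-1}}\le\frac1{2e\,\mathsf H_{n-1}}<0.19 .$$

(b) If $K/2\le m<K$, then $m\le d_s\le d\le m+\Delta<m+1$.

*Proof:* See Appendix B. ∎

**Corollary 1.** Fix $\alpha\in(0,1)$, and let $K\to\infty$ with $m=\lfloor\alpha K\rfloor$ and $M\ge K+1$. If $\alpha<1/2$, then both $d_s-m$ and $d-m$ equal
$$(1+o(1))\;\alpha\,(1-\alpha)^{-\frac{\alpha}{1-\alpha}}\;\Gamma\Big(\frac1{1-\alpha}\Big)\;K^{\frac{1-2\alpha}{1-\alpha}}. \tag{6}$$
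If $\alpha>1/2$, both tend to zero.

*Proof:* Put $\gamma_0=\alpha/(1-\alpha)$. The smaller root of $r(n-r)=m$ is $\gamma_0+O(1/K)$, so $\binom nr\sim n^{\gamma_0}/\Gamma(1+\gamma_0)$. By (4), $\Delta$ has the form (6) for every $\alpha$. It diverges if $\alpha<1/2$ and vanishes if $\alpha>1/2$. Now apply Theorem 3. ∎

**Remark 1 (Eavesdropper CSIT).** Suppose the legitimate nodes learn the eavesdropper's channel, instantly or with delay, as in [1]. Our inner bounds on $d_s$ still apply, since this information can be ignored. Our outer bounds on $d$ also apply, because for the legitimate links the information is only shared randomness. In the proofs, append it to $\mathbf S$ and let $z$ be the output of a fictitious receiver with independent fading. Corollary 1 therefore holds for these models too. Moreover, $B_k\ge1$ gives $\Delta\le n/\mathsf H_n$, so the two bounds in (5) differ by less than $1/\mathsf H_n$.

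## IV. SDoF With One Delayed Receiver per Slot

**Theorem 4.** Let $M\ge K+1$ and $m=K-1$. Then
$$d=K-1+\frac{K}{2^K-1},\qquad d_s=K-1+\frac{K}{2(2^K-1)}.$$

*Proof:* Achievability follows from Section V-B and Lemma 1. The converse is in Appendix C. ∎

**Remark 2.** The case $K=1$ recovers $d_s=1/2$ from [10], and $K=2$ recovers $d=5/3$ from [3]. If the delayed receiver never changes, the linear sum DoF is only $K-1+2^{1-K}$ [6]. For $K=2$, (4) gives $\Delta\approx0.700>2/3$, so Theorem 1 is not always tight.

**Remark 3.** For $K=2$, Theorem 4 gives $d_s=4/3$ with no eavesdropper CSIT. By Remark 1, the $PDD/DPD$ channel of [1] has sum SDoF between $4/3$ and $5/3$ under Rayleigh fading. This improves both $30/29$ and $17/10$.

The table lists some values for $M\ge K+1$.

| $(K,m)$ | Bound on $d$ from [4] | $d$ | $d_s$ |
|---|---|---|---|
| $(3,1)$ | $23/11$ | $2$ | $5/3$ |
| $(3,2)$ | $28/11$ | $17/7$ | $31/14$ |
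| $(5,2)$ | $\approx3.31$ | $3$ | $11/4$ |
| $(8,4)$ | $\approx5.47$ | $24/5$ | $116/25$ |
| $(20,4)$ | $\approx8.45$ | in $[7.20,7.21]$ | in $[7.01,7.03]$ |

## V. Coding Schemes

Throughout this section $M\ge K+1$. A *linear scheme* of length $T$ sends $\mathbf x_t=\mathbf V_t\mathbf v$, where $\mathbf v=(\mathbf v_1,\dots,\mathbf v_K)$ collects the symbols of the receivers. The entries of $\mathbf V_t$ are rational functions of the real and imaginary parts of the CSIT available in slot $t$. We require that, almost surely, each entry of $\mathbf v_i$ is a linear combination of the noiseless outputs of receiver $i$, with coefficients depending on $\mathbf S$. The *rate* is the number of symbols divided by $T$. A *form* is a linear combination of symbols. Outputs in this section are noiseless unless stated otherwise.

In a slot with state $(\mathcal P,\mathcal D)$, stack the channel rows into $\mathbf H_{\mathcal P}$ and $\mathbf H_{\mathcal D}$. Let $\mathbf H_{\mathcal P}^\dagger$ be the pseudoinverse, let $\mathbf\Pi=\mathbf I-\mathbf H_{\mathcal P}^\dagger\mathbf H_{\mathcal P}$, and let $\mathbf U_k$ consist of the first $k\le n$ columns of $\mathbf\Pi$. Data slots have the form
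$$\mathbf x=\mathbf H_{\mathcal P}^\dagger\mathbf p+\mathbf U_k\mathbf b. \tag{7}$$
Receiver $a\in\mathcal P$ observes exactly the entry $p_a$, which we call its *payload*. Almost surely $\mathbf U_k$ has rank $k$, and it is independent of $\mathbf H_{\mathcal D}$. Hence any $k$ rows of $\mathbf H_{\mathcal D}\mathbf U_k$ are almost surely linearly independent.

### A. Security Analysis

We first show how to secure any linear scheme. The use of received artificial noise as a key comes from [8], [9].

**Lemma 1.** If there is a linear scheme of rate $\rho$, then $d\ge\rho$ and $d_s\ge(m+n\rho)/(n+1)$.

*Proof:* **Marked symbols.** In the given scheme the eavesdropper observes $\mathbf E\mathbf v$, where $\mathbf E$ has rows $\mathbf g_t\mathbf V_t$. Each minor of $\mathbf E$ is a rational function, so it is either almost surely zero or almost surely nonzero. Therefore a fixed set of at most $T$ columns almost surely spans the column space of $\mathbf E$. Mark the corresponding symbols.

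Take $\binom{K-1}{m}$ copies of each of the $K$ cyclic relabelings of the scheme. They occupy $KT\binom{K-1}m=nT\binom Km$ slots, and each receiver owns at most $T\binom{K-1}m$ marked symbols.

**Keys.** Before these copies, use each state $T$ times to send
$$\mathbf x=\mathbf H_{\mathcal P}^\dagger\mathbf p+\mathbf\Pi\mathbf u .$$
Here $p_a$ is a fresh symbol of receiver $a$, and $\mathbf u\in\mathbb C^M$ is fresh artificial noise. The output of each receiver in $\mathcal D$ is a *key*, which the transmitter learns from delayed CSIT. Each receiver collects $T\binom{K-1}m$ keys.

In the copies, add to each marked symbol a distinct key of its owner. The owner can subtract it, so all symbols remain decodable. There is one key slot for every $n$ data slots, and each key slot carries $m$ symbols. The overall rate is $(m+n\rho)/(n+1)$.

**Masking.** Write all the eavesdropper's outputs as $\mathbf A_v\mathbf v+\mathbf A_u\mathbf u$, where $\mathbf v$ and $\mathbf u$ now collect all symbols and all artificial noise. We claim that, almost surely, for every $\mathbf v$ some $\mathbf u$ makes this vector zero.

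Since the marked columns span, there are key values that cancel the eavesdropper's outputs in every copy. In a key slot, $\mathbf\Pi$ has rank $M-m\ge n+1$, so the $n+1$ rows of $\mathbf H_{\mathcal D}\mathbf\Pi$ and $\mathbf g\mathbf\Pi$ are almost surely independent. The artificial noise in that slot can therefore produce the required keys and also make the eavesdropper's output zero. This proves the claim, and so
$$\operatorname{rank}[\mathbf A_v\ \mathbf A_u]=\operatorname{rank}\mathbf A_u\quad\text{almost surely}. \tag{8}$$

**Receiver noise.** Let $(\mathbf v,\mathbf u)$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Multiply the input of each slot by $\sqrt P/(1+\|\mathbf V\|_F)$, where $\mathbf V$ is that slot's coefficient matrix. This meets the power constraint and affects neither decodability nor (8). Let $\mathbf y_i$ and $\mathbf z$ be the noisy outputs.

Receiver $i$ obtains $\mathbf v_i$ in additive Gaussian noise of covariance at most $\sigma^2(\mathbf S)\mathbf I/P$, where $\sigma^2$ is almost surely finite and does not depend on $P$. Fatou's lemma gives
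$$I(\mathbf v_i;\mathbf y_i|\mathbf S)\ge(\dim\mathbf v_i-o(1))\log P .$$
With $\mathbf A=[\mathbf A_v\ \mathbf A_u]$ normalized in the same way,
$$I(\mathbf v;\mathbf z|\mathbf S,\mathbf G)=\mathbb E\big[\log\det(\mathbf I+P\mathbf A\mathbf A^*)-\log\det(\mathbf I+P\mathbf A_u\mathbf A_u^*)\big].$$
Row $t$ of $\mathbf A$ has norm at most $\|\mathbf g_t\|$. Dominated convergence and (8) show that this leakage is $o(\log P)$.

**Outer code.** Independent repetitions of the construction form a memoryless channel with independent inputs $\mathbf v_1,\dots,\mathbf v_K$. We use the standard wiretap coding theorem [15], applied to each message as in [16]. Independent random codebooks achieve any rates below
$$I(\mathbf v_i;\mathbf y_i|\mathbf S)-I\big(\mathbf v_i;\mathbf z\,|\,(\mathbf v_j)_{j\ne i},\mathbf S,\mathbf G\big)$$
per repetition, and the leakage rate of $W_i$ vanishes even if the eavesdropper is given the other codewords. By the chain rule, the joint leakage is at most the sum of these $K$ leakages, so (1) holds. The subtracted term is at most $I(\mathbf v;\mathbf z|\mathbf S,\mathbf G)=o(\log P)$. This proves the bound on $d_s$.

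The same noise analysis, without keys or binning, gives $d\ge\rho$. ∎

Both schemes below run in $L$ identical *rounds*. A round generates auxiliary forms that are sent in the next round, and the first round sends zeros in their place. The forms generated in the last round are broadcast one per slot from a single antenna. The length of this tail does not depend on $L$. As $L\to\infty$, the rate therefore tends to the number of fresh symbols per slot in one round.

### B. $S_1$: Coding Scheme Based on Splitting Outputs

Let $\Omega_j$ be the span of the symbols of receiver $j$ introduced so far and of its outputs so far. For $i\notin\mathcal R$, a *request of type $(i,\mathcal R)$* is a form that is to be delivered to receiver $i$, together with a decomposition $\sum_{j\in\mathcal R}\xi_j$ in which $\xi_j\in\Omega_j$. Its *order* is $|\mathcal R|$.

A slot is specified by $\mathcal P$ and a nonempty set $\mathcal R\subseteq[K]$. It uses (7) with $k=n$ as follows.

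- Each $j\in\mathcal R$ contributes a vector $\mathbf b_j$ of $n$ fresh symbols, and $\mathbf b=\sum_{j\in\mathcal R}\mathbf b_j$.
- For $a\in\mathcal P\setminus\mathcal R$, the payload is a request of type $(a,\mathcal R)$ from the previous round.
- For $a\in\mathcal P\cap\mathcal R$, the payload is one more fresh symbol of $a$.

Every payload has a decomposition over $\mathcal R$, so $\mathbf p=\sum_{j\in\mathcal R}\mathbf p_j$ with the entries of $\mathbf p_j$ in $\Omega_j$. The output of $c\in\mathcal D$ then splits as
$$y_c=\sum_{j\in\mathcal R}\xi_{c,j},\qquad \xi_{c,j}=\mathbf h_c\big(\mathbf H_{\mathcal P}^\dagger\mathbf p_j+\mathbf U_n\mathbf b_j\big)\in\Omega_j .$$

For each pair $(c,j)\in\mathcal D\times\mathcal R$, the slot generates one request of type $\big(j,(\mathcal R\cup c)\setminus j\big)$:

- If $j\ne c$, the request is $\xi_{c,j}=y_c-\sum_{j'\ne j}\xi_{c,j'}$. It has the stated type because $y_c\in\Omega_c$.
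- If $j=c$, the request is $y_c-\xi_{c,c}=\sum_{j'\neq c}\xi_{c,j'}$. When $\mathcal R=\{c\}$ this form is zero and is omitted.

**Decoding.** We claim that, after every slot, $\Omega_j$ lies in the span of the outputs of $j$ and its undelivered requests. A delivered request is an output, and so is a fresh payload. It remains to check $\mathbf b_j$ for $j\in\mathcal R$. The output and new requests of $j$ determine $\xi_{c,j}$ for all $c\in\mathcal D$. By induction, $\mathbf p_j$ is determined too. This leaves $\mathbf H_{\mathcal D}\mathbf U_n\mathbf b_j$, which determines $\mathbf b_j$. The claim follows. Once all requests have been delivered, every receiver can decode.

In a round, all admissible pairs $(\mathcal P,\mathcal R)$ with $|\mathcal R|=q$ are used equally often, and their total number of slots is proportional to $\tau_q$. By symmetry, requests of each type are generated and delivered in equal numbers as soon as this is true for each order.

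**1) The case $m=rs$, $n=r+s$.** Admit the pairs with $\mathcal R\subseteq\mathcal D$. A slot with $|\mathcal R|=q$ carries $qn$ fresh symbols and delivers $m$ requests of order $q$. It generates $q(n-q)$ requests of order $q$ and, if $q\ge2$, also $q^2$ requests of order $q-1$. The balance condition is
$$m\tau_q=q(n-q)\tau_q+(q+1)^2\tau_{q+1},\qquad q\ge1 .$$
Since $m-q(n-q)=(r-q)(s-q)$, it is solved by $\tau_q=\binom rq\binom sq$. Vandermonde's identity gives
$$\sum_{q\ge1}\tau_q=\binom nr-1,\qquad \sum_{q\ge1}qn\,\tau_q=m\binom nr .$$
The rate tends to $mB/(B-1)=m+\Delta$, as required for Theorem 2(a).

For instance, let $(K,m)=(8,4)$. A slot with $q=1$ uses four requests of order one and generates three. A slot with $q=2$ replaces the four requests of order two that it uses, and also generates four of order one. Mixing these slots in the ratio $4:1$ delivers $24$ symbols per $5$ slots.

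**2) The case $n=1$.** Admit the pairs with $\mathcal R\supseteq\mathcal D$. A slot with $|\mathcal R|=q$ carries $2q-1$ fresh symbols and delivers $K-q$ requests of order $q$. If $q\ge2$, it generates $q$ requests of order $q-1$. The balance condition $(K-q)\tau_q=(q+1)\tau_{q+1}$ is solved by $\tau_q=\binom Kq$. The rate tends to
$$\frac{\sum_{q=1}^K(2q-1)\binom Kq}{2^K-1}=K-1+\frac K{2^K-1},$$
as required for Theorem 4. For $K=2$ this is essentially the $5/3$ scheme of [3].

### C. $S_2$: Coding Scheme for $m<K/2$

This scheme runs the scheme of [2] in the null space of $\mathbf H_{\mathcal P}$, and uses the payloads to deliver part of its multicast traffic. A *$\mathcal T$-symbol* is a form to be delivered to every member of $\mathcal T$. Its order is $|\mathcal T|$. Symbols of order one are fresh.

A slot of *level* $\ell\in\{1,\dots,n\}$ is specified by $\mathcal P$ and a set $\mathcal R\subseteq\mathcal D$ of size $\ell$. It uses (7) with $k=n-\ell+1$, and $\mathbf b$ consists of $\mathcal R$-symbols. For $\ell<n$, the payload $p_a$ is an $(\mathcal R\cup a)$-symbol. For $\ell=n$, the payloads are zero. A round uses all level-$\ell$ pairs equally often, in a number of slots proportional to $\tau_\ell$.

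The output of each $c\in\mathcal D\setminus\mathcal R$ is filed under $\mathcal T=\mathcal R\cup c$. By symmetry, all members of $\mathcal T$ contribute equally to this file during a round. Group the file into $(\ell+1)$-tuples with one output from each member. The $\ell$ successive differences of each tuple become $\mathcal T$-symbols for the next round. Any member of $\mathcal T$ who learns these differences knows the whole tuple.

Each such $\mathcal T$-symbol is sent in one of two ways. Either it is placed once in $\mathbf b$ in a slot with $\mathcal R=\mathcal T$, or it is sent $\ell+1$ times as a payload, once to each $a\in\mathcal T$ in a slot with $\mathcal R=\mathcal T\setminus a$. The counts agree when
$$\frac{\ell(n-\ell)}{\ell+1}\tau_\ell=(n-\ell)\tau_{\ell+1}+\frac m{\ell+1}\tau_\ell,\qquad1\le\ell<n .$$
A solution is
$$\tau_\ell=\frac{\beta_\ell}{\ell},\qquad \beta_\ell=\prod_{k=1}^{\ell-1}\Big(1-\frac{m}{k(n-k)}\Big). \tag{9}$$
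These numbers are nonnegative because $m\le n-1$. They are rational, so a suitable round length makes all counts integral.

**Decoding.** We show by backward induction on rounds that every $\mathcal T$-symbol is recovered by all members of $\mathcal T$. This is clear for the tail. It is also clear for symbols sent as payloads, which each member receives directly.

Consider a slot $(\mathcal P,\mathcal R)$ and a receiver $j\in\mathcal R$. It knows every payload of the slot, because $j\in\mathcal R\cup a$ for all $a$. By the induction hypothesis for the next round, it knows the outputs of $\mathcal D\setminus\mathcal R$. Together with its own output, it has $n-\ell+1$ independent equations in $\mathbf b$. This completes the induction.

The rate tends to
$$\rho_0=\frac{n}{\sum_{\ell=1}^n\beta_\ell/\ell}. \tag{10}$$
For $m=0$ this equals $K/\mathsf H_K$, as required for Theorem 2(b).

## VI. Conclusion

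We bounded the sum SDoF and sum DoF of the $K$-receiver MISO channel when at most $m$ receivers report instantaneously in each slot. For $M\ge K+1$, both quantities are now known exactly for $m=0$, for $m=K-1$, and on a two-parameter family in between. They are known to within a vanishing gap for $m<K/2$ and to within one otherwise. For large $K$, the benefit of coding across states changes sharply at $m/K=1/2$.

The exact values for the other pairs $(K,m)$ remain open, as does the full SDoF region. In particular, we have not shown that the gap vanishes when $m$ is only slightly above $K/2$.

## Appendix A: Proof of Theorem 1

Write $\bar h$ for differential entropy minus $\log(\pi e)$ per complex coordinate. It obeys the chain rule and decreases under conditioning. It is nonnegative for outputs whose noise is independent of the input and of the conditioning variables.

We start with a version of the inequality of Davoodi and Jafar [13]. The short proof for Rayleigh fading borrows the energy method used for projection theorems [14].

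**Lemma 2.** Let $\mathbf x^N$ have finite second moments. Let $Q$ determine row vectors $\mathbf a_t$ with $\mathbb E\|\mathbf a_t\|^2\le M$. Put $y_t=\mathbf a_t\mathbf x_t+\nu_t$ and $z_t=\mathbf g_t\mathbf x_t+\nu_{0,t}$, where $(\mathbf G,\nu^N,\nu_0^N)$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $(\mathbf x^N,Q)$. Then, for $0<\epsilon\le1$,
$$\bar h(y^N|Q)\le(1+\epsilon)\,\bar h(z^N|Q,\mathbf G)+Nc_\epsilon,\qquad c_\epsilon=1+\log\frac{(M+2)^2}{\epsilon}.$$

*Proof:* Given $Q$, let $\tilde{\mathbf x}^N$ be an independent copy of $\mathbf x^N$, and let $\tilde{\mathbb E}$ average over this copy alone. Put $\mathbf d_t=\mathbf x_t-\tilde{\mathbf x}_t$ and
$$\Theta=\tilde{\mathbb E}\prod_t(1+\|\mathbf d_t\|^2)^{-1}.$$

The density of $z^N$ given $(Q,\mathbf G)$, evaluated at the observed output, is
$$\tilde{\mathbb E}\prod_t\pi^{-1}\exp\big(-|\mathbf g_t\mathbf d_t+\nu_{0,t}|^2\big).$$
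Its average over $(\mathbf G,\nu_0^N)$ is $\tilde{\mathbb E}\prod_t\pi^{-1}(2+\|\mathbf d_t\|^2)^{-1}\le\pi^{-N}\Theta$. Jensen's inequality gives
$$-\mathbb E\log\Theta\le\bar h(z^N|Q,\mathbf G)+N. \tag{11}$$

Next, $\kappa(y)=\frac\epsilon\pi(1+|y|^2)^{-1-\epsilon}$ is a probability density on $\mathbb C$. Hence $\tilde p(y^N)=\tilde{\mathbb E}\prod_t\kappa(y_t-\mathbf a_t\tilde{\mathbf x}_t)$ is a probability density for each value of $Q$. By the Cauchy–Schwarz inequality,
$$1+|\mathbf a_t\mathbf d_t+\nu_t|^2\le(1+\|\mathbf d_t\|^2)(1+\|\mathbf a_t\|^2+|\nu_t|^2).$$
Convexity of the power $1+\epsilon$ then shows that, at the observed output,
$$\tilde p(y^N)\ge(\epsilon/\pi)^N\,\Theta^{1+\epsilon}\prod_t(1+\|\mathbf a_t\|^2+|\nu_t|^2)^{-1-\epsilon}.$$
Since relative entropy is nonnegative,
$$h(y^N|Q)\le-\mathbb E\log\tilde p(y^N)\le N\log\frac\pi\epsilon+(1+\epsilon)\big(N\log(M+2)-\mathbb E\log\Theta\big).$$
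Substituting (11) finishes the proof. ∎

Fix a code. For $\mathcal A\subseteq[K]$, define
$$f(\mathcal A)=\bar h(y_{\mathcal A}^N|W_{\mathcal A},\mathbf S),\qquad \psi_t(\mathcal A)=\bar h(z_t|z^{t-1},y_{\mathcal A}^t,W_{\mathcal A},\mathbf S,\mathbf G),\qquad \psi=\sum_t\psi_t .$$
These functions are nonnegative, $f(\emptyset)=0$, and each $\psi_t$ is nonincreasing in $\mathcal A$. The power constraint gives
$$\psi(\emptyset)=\bar h(z^N|\mathbf S,\mathbf G)\le N\log(1+P). \tag{12}$$
Let $N\epsilon_N$ bound the Fano terms, with $\epsilon_N\to0$, and put $\eta=N\big(\epsilon\log(1+P)+c_\epsilon+\epsilon_N\big)$.

**Lemma 3.** For every $\mathcal A\subseteq[K]$ and $i\notin\mathcal A$,
$$NR_i+f(\mathcal A\cup i)-f(\mathcal A)\le\psi(\mathcal A)+\eta, \tag{13}$$
$$f(\mathcal A)\ge\sum_t|\mathcal A\cap\mathcal D_t|\,\psi_t(\mathcal A), \tag{14}$$
$$f([K])+\psi([K])\ge\psi(\emptyset)-I(W_{[K]};z^N|\mathbf S,\mathbf G). \tag{15}$$

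*Proof:* The chain rule and removal of conditioning give
$$\bar h(z^N|y_{\mathcal A}^N,W_{\mathcal A},\mathbf S,\mathbf G)\le\psi(\mathcal A). \tag{16}$$

*Proof of (13).* By Fano's inequality and independence of the messages,
$$N(R_i-\epsilon_N)\le I(W_i;y_{\mathcal A\cup i}^N|W_{\mathcal A},\mathbf S)=f(\mathcal A)+\bar h(y_i^N|y_{\mathcal A}^N,W_{\mathcal A},\mathbf S)-f(\mathcal A\cup i).$$
Apply Lemma 2 with $Q=(y_{\mathcal A}^N,W_{\mathcal A},\mathbf S)$. Its independence assumption holds because the encoder sees neither $\mathbf G$ nor any receiver noise. Then use (16) and $\psi(\mathcal A)\le\psi(\emptyset)\le N\log(1+P)$.

*Proof of (14).* Expand $f(\mathcal A)$ by the chain rule, first over time and then over receivers. Drop the nonnegative terms of the receivers in $\mathcal P_t$. The term of $b\in\mathcal A\cap\mathcal D_t$ is at least $\bar h(y_{b,t}|Q_b,\mathbf S)$, where
$$Q_b=(y_{\mathcal A}^{t-1},\,y_{\mathcal A\setminus b,t},\,W_{\mathcal A}).$$
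Future channels are independent of everything up to time $t$, so $\mathbf S$ may be replaced by $\mathbf S^t$. Let $\mathbf S'$ be $\mathbf S^t$ with $\mathbf h_{b,t}$ removed. The pairs $(\mathbf h_{b,t},\nu_{b,t})$ and $(\mathbf g_t,\nu_{0,t})$ have the same law, and each is independent of $(\mathbf x_t,Q_b,\mathbf S')$. Therefore
$$\bar h(y_{b,t}|Q_b,\mathbf S^t)=\bar h(z_t|Q_b,\mathbf S',\mathbf g_t)\ge\psi_t(\mathcal A).$$

*Proof of (15).* Conditioning on $\mathbf G$ does not change $f$. By (16),
$$f([K])+\psi([K])\ge\bar h(y_{[K]}^N,z^N|W_{[K]},\mathbf S,\mathbf G)\ge\bar h(z^N|W_{[K]},\mathbf S,\mathbf G).$$
The last term is the right side of (15). ∎

Now let $\mathcal A_x$ contain each receiver independently with probability $x\in[0,1]$. Define the polynomials
$$F(x)=\mathbb Ef(\mathcal A_x),\qquad \Psi_t(x)=\mathbb E\psi_t(\mathcal A_x),\qquad \Psi=\sum_t\Psi_t,$$
and put $R_\Sigma=\sum_iR_i$.

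**Lemma 4.** On $[0,1]$,
$$NR_\Sigma-K\eta\le K\Psi-x\Psi'-F', \tag{17}$$
$$F\ge nx\Psi+x(1-x)\Psi'. \tag{18}$$

*Proof:* The expectation of a set function is multilinear in the $K$ inclusion probabilities. Differentiating gives the Margulis–Russo formula
$$F'=\sum_i\mathbb E\big[f(\mathcal A_x\cup i)-f(\mathcal A_x\setminus i)\big].$$
Likewise $-\Psi_t'=\sum_i\delta_{t,i}$, where $\delta_{t,i}=\mathbb E[\psi_t(\mathcal A_x\setminus i)-\psi_t(\mathcal A_x\cup i)]\ge0$. Conditioning on whether $i\in\mathcal A_x$ gives
$$\mathbb E\psi_t(\mathcal A_x\setminus i)=\Psi_t+x\delta_{t,i},\qquad\mathbb E\psi_t(\mathcal A_x\cup i)=\Psi_t-(1-x)\delta_{t,i}.$$

To obtain (17), apply (13) to $\mathcal A_x\setminus i$, take expectations, and sum over $i$. To obtain (18), average (14):
$$F\ge\sum_t\sum_{b\in\mathcal D_t}x\,\mathbb E\psi_t(\mathcal A_x\cup b)=nx\Psi-x(1-x)\sum_t\sum_{b\in\mathcal D_t}\delta_{t,b}.$$
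All $\delta_{t,i}$ are nonnegative, so the last double sum is at most $-\Psi'$. ∎

The pattern no longer appears in (17) and (18). We combine them using the weight
$$w(x)=\sum_{k\ge0}c_k(1-x)^k,\qquad c_k=\frac{B_k}{k+n+1},\qquad0<x\le1 .$$
It is positive and decreasing, $w(1)=1/(n+1)$, and $\int_0^1w=1/\Delta$ by (2).

**Lemma 5.** For all polynomials $F,\Psi$ with $F(0)=0$,
$$\int_0^1w\,(K\Psi-x\Psi'-F')\,dx=B\Psi(0)-\frac{F(1)+\Psi(1)}{n+1}+\int_0^1w'\big(F-nx\Psi-x(1-x)\Psi'\big)dx. \tag{19}$$

*Proof:* As $x\to0$, $w=O(\log(1/x))$ and $w'=O(1/x)$, so all the integrals converge. Set
$$J=xw-x(1-x)w'=x\sum_{k\ge0}(k+1)c_k(1-x)^k .$$
Then $J(1)=1/(n+1)$. Since $(k+1)c_k\to B$, Abel's theorem gives $J(0^+)=B$.

The coefficient of $(1-x)^k$ in $J'+Kw+nxw'$ is
$$\big[(k+1)(k+n+1)+m\big]c_k-(k+1)(k+n+2)c_{k+1},$$
which is zero by the definition of $B_k$. Consequently,
$$w\,(K\Psi-x\Psi')+w'\big(nx\Psi+x(1-x)\Psi'\big)=-(J\Psi)'.$$
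Integrate this identity and add $-\int wF'=-w(1)F(1)+\int w'F$. ∎

We can now prove Theorem 1. Multiply (17) by $w$ and integrate. By (18) and $w'\le0$, the last integral in (19) is nonpositive. Hence
$$\frac{NR_\Sigma-K\eta}{\Delta}\le B\,\psi(\emptyset)-\frac{f([K])+\psi([K])}{n+1}. \tag{20}$$

Without secrecy, drop the last term and use (12). Divide by $N\log P$, and let $N\to\infty$, then $P\to\infty$, then $\epsilon\to0$. By (3), this gives $d\le B\Delta=m+\Delta$.

With secrecy, (1) and (15) bound the right side of (20) by $\big(B-\frac1{n+1}\big)\psi(\emptyset)+o(N)$. The same limits give
$$d_s\le\Big(B-\frac1{n+1}\Big)\Delta=m+\frac n{n+1}\Delta .$$
∎

## Appendix B: Proof of Theorem 3

Put $d^*=m+\Delta$ and $\mu_\ell=\frac1B\int_0^1w(x)(1-x)^{\ell-1}dx$. The sequence $\mu_\ell$ is positive and strictly decreasing, and $\mu_1=1/d^*$ by (3).

For $\ell\ge1$, apply (19) with $\Psi=(1-x)^\ell$ and $F=(n-\ell)x(1-x)^\ell$. The last integral vanishes, and we obtain
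$$\ell(n-\ell+1)\mu_\ell-\big(\ell(n-\ell)-m\big)\mu_{\ell+1}=1. \tag{21}$$

*Part (a).* Multiply (21) by $\beta_\ell/\ell$ and sum over $\ell=1,\dots,n$. By (9), the term with $\ell<n$ is $(n-\ell+1)\beta_\ell\mu_\ell-(n-\ell)\beta_{\ell+1}\mu_{\ell+1}$. The term with $\ell=n$ is $\beta_n\mu_n+\gamma\beta_n\mu_{n+1}$. The sum telescopes, and (10) gives
$$\frac n{d^*}+\gamma\beta_n\mu_{n+1}=\frac n{\rho_0}.$$
Since $\rho_0\le n$ and $d^*\mu_{n+1}\le1$,
$$d^*-\rho_0=\gamma\beta_n\cdot\frac{\rho_0}n\cdot d^*\mu_{n+1}\le\gamma\beta_n .$$
Moreover,
$$\beta_n\le\exp\Big(-\sum_{k=1}^{n-1}\frac m{k(n-k)}\Big)=e^{-2\gamma\mathsf H_{n-1}}.$$
By Lemma 1, the gap for $d$ is at most $d^*-\rho_0$, and the gap for $d_s$ is at most $\frac n{n+1}(d^*-\rho_0)$. The maximum of $\gamma e^{-2\gamma\mathsf H_{n-1}}$ over $\gamma\ge0$ is $1/(2e\mathsf H_{n-1})$. This is below $0.19$ because $n\ge2$.

*Part (b).* Zero-forcing is a linear scheme of rate $m$, so Lemma 1 gives $d_s\ge m$. Since $m\ge n$, (21) with $\ell=1$ gives
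$$1=n\mu_1+(m-n+1)\mu_2<(m+1)\mu_1 .$$
Hence $d^*<m+1$. ∎

## Appendix C: Converse Proof of Theorem 4

Here $\mathcal D_t=\{b_t\}$. By (14) and monotonicity of $\psi_t$,
$$\psi(\mathcal A)-f(\mathcal A)\le\sum_{t:\,b_t\notin\mathcal A}\psi_t(\emptyset). \tag{22}$$
Order the receivers as $i_1,\dots,i_K$, and let $\mathcal A_k=\{i_1,\dots,i_k\}$. Add the inequalities (13) for $(\mathcal A_{k-1},i_k)$ with weights $2^{1-k}$. Geometric weights of this kind were used for linear schemes in [6]. We obtain
$$\sum_{k=1}^K2^{1-k}(NR_{i_k}-\eta)\le\sum_{k=0}^K2^{-k}\big(\psi(\mathcal A_k)-f(\mathcal A_k)\big)-2^{-K}\big(f([K])+\psi([K])\big).$$

Now average over all orderings. The event $b_t\notin\mathcal A_k$ has probability $(K-k)/K$, and $\sum_{k=0}^K(K-k)2^{-k}=2K-2+2^{1-K}$. Using (22) and multiplying by $K2^{K-1}$ gives
$$(2^K-1)(NR_\Sigma-K\eta)\le\big((K-1)2^K+1\big)\psi(\emptyset)-\frac K2\big(f([K])+\psi([K])\big).$$
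Dropping the last term and taking limits as in Appendix A yields $d\le K-1+K/(2^K-1)$. Under (1), inequality (15) lowers this bound by $K/\big(2(2^K-1)\big)$, which gives the stated bound on $d_s$. ∎
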